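# A necessary and sufficient condition for the parametric Borwein–Preiss variational principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider proper lower semi-continuous convex functions on a Banach space, indexed by a paracompact space. We characterize the families which, together with all their perturbations by finite sums of $p$-th powers of distances, obey the parametric Borwein–Preiss variational principle. Here $p>1$, or $p=1$ and the functions are bounded below. The condition concerns only infima over finite intersections of balls, does not depend on $p$, and is strictly weaker than the hypotheses of Georgiev's theorem.

We also show that the perturbation can be taken linear and norm-continuous in the parameter exactly when the graph of the subdifferential is lower semi-continuous in the parameter. Georgiev's hypotheses imply this in every Banach space. The two conditions coincide in reflexive spaces and for Fréchet differentiable norms, but not in $C[0,1]$. Applications are given to Nash equilibria and to minimization with moving constraints.

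## 1. Introduction

The variational principles of Ekeland [7] and of Borwein and Preiss [3] replace an approximate minimizer of a function by an exact minimizer of a small perturbation. Georgiev [8, Theorem 3.1] proved that for convex functions this can be done continuously in a parameter. In his theorem $X$ is paracompact and $Y$ is a closed convex subset of a Banach space. The function $f:X\times Y\to\mathbb R$ is convex, lower semi-continuous and bounded below in $y$, the bound being locally uniform in $x$ if $Y$ is unbounded. The dependence on the parameter is governed by two assumptions:

- **(G1)** $f(\cdot,y)$ is upper semi-continuous for every $y\in Y$.
- **(G2)** For every $x_0\in X$, $\gamma>0$ and bounded $Y_0\subset Y$, there is a neighborhood of $x_0$ on which $f(x,y)>f(x_0,y)-\gamma$ for all $y\in Y_0$.

Veselý [15] proved a modified version and applied it to support properties of convex sets. Deville and Procházka [6] obtained a Baire category version with constraints and examined its assumptions through counterexamples. Both papers retain hypotheses of the type (G1), (G2). For non-convex functions, Topalova and Zlateva [14] obtain continuity on a residual set of parameters. We do not consider genericity here.

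Our main result (Theorem 3.2) replaces (G1), (G2) by a condition called *ball-continuity*, which needs to hold only after a function of the parameter has been subtracted. The functions may take the value $+\infty$, their domains may move, and no locally uniform lower bound is assumed. The condition is also necessary: it holds if and only if the principle, in the form of Definition 3.1, holds for $f+k$ whenever $k$ is a finite sum of terms $\mu\|y-z\|^p$. Georgiev's hypotheses are preserved by adding such a $k$, and every sufficient condition with this stability property implies ours.

The second result (Theorem 3.4) strengthens the conclusion. The perturbation can be taken *linear*, and norm-continuous in the parameter, if and only if the graph of $\partial f(x,\cdot)$ is lower semi-continuous in $x$. This follows from (G1), (G2) in every Banach space (Proposition 3.5), so smooth perturbations are available without a smooth norm.

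For sequences, the latter condition is known from the theorems of Attouch [1] and Attouch and Beer [2]. Up to additive constants it is slice convergence, which in reflexive spaces is Mosco convergence. Ball-continuity can be strictly weaker (Example 3.7). Its one-ball case is a condition of Wijsman type (see [4]), but no fixed number of balls suffices in all Banach spaces (Example 3.8).

As applications, we obtain a Nash equilibrium after a small linear perturbation of a single player's loss (Theorem 4.1), and we remove the Fréchet differentiability of the norm from the subgradient selections of [8, Corollary 4.4] (Theorem 4.2).

The iteration in Theorem 3.2 is that of Borwein and Preiss, as parametrized in [8]. The auxiliary function and the iteration in Lemma 2.3 come from non-parametric work on monotone operators by Marques Alves and Svaiter [10] and Simons [13].

## 2. Continuous ε-minimizers and subgradients

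Throughout, $X$ is a paracompact Hausdorff space, $E\ne\{0\}$ is a real Banach space, and $E^*$ carries the norm topology. Open and closed balls are denoted by $B(y,r)$ and $B[y,r]$. We put $\mathbb R_+=(0,\infty)$ and $\inf\emptyset=+\infty$. "For $x$ near $x_0$" means for all $x$ in some neighborhood of $x_0$. A point $y$ is an *$\varepsilon$-minimizer* of $h$ if $h(y)\le\inf h+\varepsilon$. A minimum point is *strong* if every minimizing sequence converges to it.

We use three standard facts.

- *Michael's theorem* [11]. A lower semi-continuous mapping from $X$ to the non-empty closed convex subsets of a Banach space has a continuous selection through each point of its graph.
- *The Brøndsted–Rockafellar theorem* [5]. If $y$ is an $\varepsilon$-minimizer of a proper lower semi-continuous convex function $h$ and $r>0$, then $h$ has a subgradient of norm at most $\varepsilon/r$ at some point of $B[y,r]$.
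- *The sum rule* [12]. For such $h$ and a continuous convex $k$, we have $\partial(h+k)=\partial h+\partial k$.

A *convex family* is a function $f:X\times E\to\mathbb R\cup\{+\infty\}$ such that every $f_x=f(x,\cdot)$ is proper, convex and lower semi-continuous. A function on $X\times Y$ as in the introduction is extended by $+\infty$ for $y\notin Y$.

For $p\ge1$, let $\mathcal K_p$ be the set of functions
$$k(y)=\sum_{i=1}^m\mu_i\|y-z_i\|^p,\qquad m\ge1,\ \mu_i>0,\ z_i\in E.$$
We call $p$ *admissible* for $f$ if $p>1$, or if $p=1$ and every $f_x$ is bounded below. In this case, for each $x\in X$ and $k\in\mathcal K_p$ there are $A>0$ and $A'\in\mathbb R$ with
$$(f_x+k)(y)\ge A\|y\|^p-A'\qquad\forall y\in E.\tag{1}$$
For $p>1$ this follows because $f_x$ has a continuous affine minorant.

A convex family is *ball-continuous* if the following two conditions hold for all $x_0\in X$ and $t\in\mathbb R$.

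**(U)** If $f_{x_0}(y)<t$ and $r>0$, then $\inf_{B(y,r)}f_x<t$ for $x$ near $x_0$.

**(L)** Let $z_1,\dots,z_m\in E$, $r_1,\dots,r_m\ge0$ and $\delta>0$. If $t$ is less than the infimum of $f_{x_0}$ over $\bigcap_iB[z_i,r_i+\delta]$, then for $x$ near $x_0$ we have $f_x>t$ on $\bigcap_iB[z_i,r_i]$.

Clearly (G1) implies (U) and (G2) implies (L). Condition (U) is preserved when a continuous real function on $X\times E$ is added to $f$.

The first lemma is a variant of [8, Lemma 2.1].

**Lemma 2.1.** *Let $h$ be a convex family satisfying (U), and let $t:X\to\mathbb R$ be continuous with $t(x)>\inf h_x$ for all $x$. Then there is a continuous $y:X\to E$ with $h(x,y(x))<t(x)$ for all $x$.*

*Proof.* By (U), the mapping $x\mapsto\operatorname{epi}h_x\subset E\times\mathbb R$ is lower semi-continuous. For each $\xi\in X$, Michael's theorem gives a continuous selection $(y_\xi,s_\xi)$ of it with $s_\xi(\xi)<t(\xi)$. Let $(\pi_\xi)$ be a locally finite partition of unity subordinated to the open sets $\{s_\xi<t\}$. By convexity, $y=\sum\pi_\xi y_\xi$ has the required property. □

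**Lemma 2.2.** *Let $f$ be ball-continuous and $p$ admissible. Let $\mu_i:X\to\mathbb R_+$ and $z_i:X\to E$, $i=1,\dots,m$, be continuous, and put $k_x(y)=\sum_i\mu_i(x)\|y-z_i(x)\|^p$. Then $M(x)=\inf(f_x+k_x)$ is finite and continuous.*

*Proof.* Finiteness follows from (1), and upper semi-continuity from (U). Fix $x_0$. We first show that for all $R,\gamma>0$,
$$f_x+k_x\ge M(x_0)-\gamma\quad\text{on }B[0,R],\quad\text{for }x\text{ near }x_0.\tag{2}$$
Since $k_x\to k_{x_0}$ uniformly on bounded sets, we may assume that $k_x=k$ does not depend on $x$. Write $k=\omega\circ N$, where $N(y)=(\|y-z_i\|)_i$ and $\omega(r)=\sum\mu_ir_i^p$. Put $\mathbf 1=(1,\dots,1)$, and choose $\delta>0$ such that
$$\omega(N(y)+2\delta\mathbf 1)<k(y)+\gamma/2\qquad\forall y\in B[0,R].$$

For $y\in B[0,R]$, round each coordinate of $N(y)$ up to a multiple of $\delta$. Only finitely many vectors $r$ arise. For each of them, $f_{x_0}\ge M(x_0)-\omega(r+\delta\mathbf 1)$ on $\bigcap B[z_i,r_i+\delta]$. By (L), for $x$ near $x_0$ and all these $r$,
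$$f_x>M(x_0)-\omega(r+\delta\mathbf 1)-\gamma/2\quad\text{on }\bigcap B[z_i,r_i].$$
The vector $r$ obtained from $y$ satisfies $N(y)\le r\le N(y)+\delta\mathbf 1$, so (2) follows.

Now fix $\bar y\in\operatorname{dom}f_{x_0}$ and $t>(f_{x_0}+k_{x_0})(\bar y)$. Choose $R>\|\bar y\|+1$ so large that
$$\inf(f_{x_0}+\tfrac12k_{x_0})+\tfrac12k_{x_0}(y)>t+2\quad\text{whenever }\|y\|=R.$$
By (2), applied to $\frac12k_x$, we have $f_x+k_x>t$ on this sphere for $x$ near $x_0$. By (U), $f_x+k_x$ takes a value less than $t$ in $B(0,R)$ for $x$ near $x_0$. Convexity then gives $f_x+k_x>t>M(x_0)$ outside $B[0,R]$. Together with (2), this proves lower semi-continuity. □

We turn to subgradients. Put $Z=E\times E^*$ and
$$G(x)=\{(y,y^*)\in Z:\ y^*\in\partial f_x(y)\}.$$
For $z=(y,y^*)$ and $\sigma>0$ define
$$q(z)=\langle y^*,y\rangle,\qquad |z|_\sigma=\max\{\sigma\|y\|,\|y^*\|/\sigma\},\qquad \Phi_x(z)=f_x(y)+f_x^*(y^*)-q(z),$$
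where $f_x^*$ is the Fenchel conjugate. Then $|q(z)|\le|z|_\sigma^2$. The function $\Phi_x$ is non-negative and lower semi-continuous, and its zero set is $G(x)$. Moreover, $\Phi_x(y,y^*)\le\varepsilon$ exactly when $y$ is an $\varepsilon$-minimizer of $f_x-y^*$.

The sets $G(x)$ need not be convex, so Michael's theorem does not apply to them. The next lemma takes its place.

**Lemma 2.3.** *Let $f$ be a convex family for which $G$ is lower semi-continuous. Let $a:X\to Z$ and $\sigma,\delta:X\to\mathbb R_+$ be continuous. Then $G$ has a continuous selection $w$ such that, for all $x\in X$ and $z'\in Z$,*
$$|w(x)-a(x)|_{\sigma(x)}\le\sqrt{\Phi_x(z')}+3|z'-a(x)|_{\sigma(x)}+\delta(x).\tag{3}$$

*Proof.* We omit the subscript $\sigma(x)$. For $b\in Z$ put
$$\Psi_x(z;b)=\Phi_x(z)+|z-b|^2+q(z-b)\ \ge\ \Phi_x(z).$$
This function is convex in $z$, because $q(z-b)-q(z)$ is affine.

*Step 1. The infimum of $\Psi_x(\cdot;b)$ over $G(x)$ is $0$.*

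Let $b=(u,u^*)$. Apply the Brøndsted–Rockafellar theorem and the sum rule to the coercive function $f_x-u^*+\frac{\sigma^2}2\|\cdot-u\|^2$. We obtain $(y_n,y_n^*)\in G(x)$, with $(y_n)$ bounded, and $j_n\in E^*$ such that
$$\|j_n\|=\sigma^2\|y_n-u\|,\qquad\langle j_n,y_n-u\rangle=\sigma^2\|y_n-u\|^2,\qquad\|y_n^*-u^*+j_n\|\to0.$$
The function $|\cdot|^2+q$ vanishes at $(y_n-u,-j_n)$ and is uniformly continuous on bounded sets. Hence $\Psi_x((y_n,y_n^*);b)\to0$.

*Step 2. If $\theta>0$ and $\Psi_x(z;b)\le\theta^2$, then*
$$|z-b|\le\sqrt{\Phi_x(z')}+3|z'-b|+2\theta\qquad\forall z'\in Z.\tag{4}$$

Put $\tau=|z-b|$, $d=|z'-b|$ and $e=\sqrt{\Phi_x(z')}$, which we may assume finite. Since $\Phi_x+q$ is convex, for $0<l<1$ we have
$$0\le\Phi_x(lz+(1-l)z')\le l\theta^2+(1-l)e^2+l(1-l)\,q(z-z').$$
Dividing by $l(1-l)$ and optimizing in $l$ gives $-q(z-z')\le(\theta+e)^2$. Bilinear expansion gives $q(z-z')\le q(z-b)+2\tau d+d^2$. Therefore
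$$\tau^2\le\theta^2-q(z-b)\le\theta^2+(\theta+e)^2+2\tau d+d^2.$$
Thus $(\tau-d)^2\le\theta^2+(\theta+e)^2+2d^2$, which implies (4).

*Step 3. Given continuous $b:X\to Z$ and $\theta:X\to\mathbb R_+$, there are a continuous $w:X\to Z$ and a possibly discontinuous $z:X\to Z$ with*
$$|z(x)-w(x)|<\theta(x),\qquad\Psi_x(z(x);b(x))<\theta(x)^2\qquad\forall x\in X.\tag{5}$$

For $\xi\in X$, use Step 1 to choose $w_\xi\in G(\xi)$ with $\Psi_\xi(w_\xi;b(\xi))<\theta(\xi)^2$. For $z\in G(x)$, the value $\Psi_x(z;b(x))$ equals $|z-b(x)|^2+q(z-b(x))$, and the latter expression is continuous in $(x,z)$. Since $G$ is lower semi-continuous, $\xi$ has an open neighborhood $O_\xi$ such that, for every $x\in O_\xi$, some $z_\xi(x)\in G(x)$ satisfies
$$|z_\xi(x)-w_\xi|<\theta(x),\qquad\Psi_x(z_\xi(x);b(x))<\theta(x)^2.$$
Take a locally finite partition of unity $(\pi_\xi)$ subordinated to $(O_\xi)$. By convexity, $w=\sum\pi_\xi w_\xi$ and $z=\sum\pi_\xi z_\xi$ satisfy (5).

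*Step 4.* Put $\theta_n=2^{-n}\delta/8$ and $w_0=a$. For $n\ge1$, obtain $w_n,z_n$ from Step 3 with $b=w_{n-1}$ and $\theta=\theta_n$. Inequality (4), with $z'=z_n(x)$, gives
$$|z_{n+1}-w_n|\le\theta_n+3\theta_n+2\theta_{n+1}=5\theta_n.$$
Hence $|w_{n+1}-w_n|\le6\theta_n$ for $n\ge1$. So $w_n$ converges locally uniformly to a continuous mapping $w$, and $|w-w_1|\le6\delta/8$. Since $z_n(x)\to w(x)$ and $\Phi_x(z_n(x))\to0$, we have $w(x)\in G(x)$. Finally $|w-z_1|\le 6\delta/8+\theta_1$, and (4) applied to $z_1$ yields (3). □

We shall check lower semi-continuity of $G$ by the following test.

**Lemma 2.4.** *Let the convex family $f$ satisfy (U), and let $(\bar y,y^*)\in G(x_0)$. Suppose that for every $\eta>0$ there is $\rho\in(0,\eta)$ such that, for $x$ near $x_0$,*
$$f_x(y)\ge f_{x_0}(\bar y)+\langle y^*,y-\bar y\rangle-3\eta\rho\qquad\forall y\in B[\bar y,\rho].\tag{6}$$
*Then $\operatorname{dist}((\bar y,y^*),G(x))\to0$ as $x\to x_0$.*

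*Proof.* By (U) and (6), for $x$ near $x_0$ the restriction of $f_x-y^*$ to $B[\bar y,\rho]$ has a $4\eta\rho$-minimizer in $B(\bar y,\rho/2)$. The Brøndsted–Rockafellar theorem, with $r=\rho/2$, gives a point $y\in B(\bar y,\rho)$ at which this restriction has a subgradient of norm at most $8\eta$. Since $y$ is interior to the ball, $\partial f_x(y)$ contains a functional within $8\eta$ of $y^*$. □

## 3. The parametric Borwein–Preiss variational principle

**Definition 3.1.** A convex family $f$ has *property $(BP_p)$* if the following holds. For all continuous $y_0:X\to E$ and $\varepsilon,\alpha,\lambda:X\to\mathbb R_+$, there are continuous $v,y_n:X\to E$ ($n\ge1$) and continuous $\nu_n:X\to\mathbb R_+$ ($n\ge0$), with $\sum_{n\ge0}\nu_n=1$, such that:

- **(P1)** $y_n(x)\in\operatorname{dom}f_x$ and $\|y_n(x)-v(x)\|\le2^{-n}\min\{1,\lambda(x)\}$ for all $x$ and all $n\ge1$.
- **(P2)** For every $x$, the point $v(x)$ is a strong minimum point of $f_x+\Delta(x,\cdot)$, where
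$$\Delta(x,y)=\frac{\varepsilon(x)+\alpha(x)}{\lambda(x)^p}\sum_{n=0}^\infty\nu_n(x)\|y-y_n(x)\|^p.$$
- **(P3)** $\|v(x)-y_0(x)\|<\lambda(x)$ at every $x$ for which $y_0(x)$ is an $\varepsilon(x)$-minimizer of $f_x$.

This contains the conclusion of [8, Theorem 3.1]. Unlike [8], we do not require $y_0(x)$ to be an approximate minimizer at every $x$. Hence the property cannot hold merely for lack of starting data.

**Theorem 3.2.** *Let $f$ be a convex family and let $p$ be admissible for $f$. The following are equivalent.*

*(a) There is a function $c:X\to\mathbb R$ such that $f(x,y)-c(x)$ is ball-continuous.*

*(b) $f+k$ has property $(BP_p)$ for every $k\in\mathcal K_p$.*

*(c) For all $k\in\mathcal K_p$, $x_0\in X$ and $\varepsilon>0$ there is a continuous $u:X\to E$ such that, for $x$ near $x_0$,*
$$(f_x+k)(u(x))\le(f_x+k)(y)+\varepsilon(1+\|y-u(x)\|)^p\qquad\forall y\in E.\tag{7}$$

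*(d) For all $k,k'\in\mathcal K_p$, the function $x\mapsto\inf(f_x+k)-\inf(f_x+k')$ is continuous.*

*If these conditions hold, then $f$ itself has property $(BP_p)$, and $v$ can be chosen so that $f(x,v(x))-c(x)$ is continuous.*

*Proof.* **(a)⇒(b), and the last assertion.** Subtracting $c$ does not affect $(BP_p)$, so assume $c=0$. Let $g=f+k$ with $k\in\mathcal K_p\cup\{0\}$. Define continuous positive functions on $X$ by
$$\nu_0=\frac{\varepsilon+\alpha/2}{\varepsilon+\alpha},\qquad\nu_n=2^{-n}(1-\nu_0)\ \ (n\ge1),\qquad\mu_n=\frac{\varepsilon+\alpha}{\lambda^p}\,\nu_n\ \ (n\ge0),$$
$$\rho_n=2^{-n}\min\{1,\lambda\},\qquad\eta_n=\min\{\mu_n\rho_n^p,\ 2^{-n-1}\alpha\}\qquad(n\ge1).$$
Once $y_0,\dots,y_{n-1}$ are known, put
$$h_n(x,y)=g(x,y)+\sum_{i<n}\mu_i(x)\|y-y_i(x)\|^p,\qquad M_n(x)=\inf h_n(x,\cdot).$$
The family $h_n$ satisfies (U), and $M_n$ is finite and continuous by Lemma 2.2.

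Start with $t_1=M_1+\eta_1$. Given a continuous $t_n>M_n$, Lemma 2.1 provides a continuous $y_n$ with $h_n(x,y_n(x))<t_n(x)$. Since $h_{n+1}(x,y_n(x))=h_n(x,y_n(x))$, we have $M_{n+1}<t_n$. So we may continue with
$$t_{n+1}=\min\{t_n,\ M_{n+1}+\eta_{n+1}\}>M_{n+1}.$$
By construction,
$$M_n\le M_{n+1}<t_{n+1}\le t_n\le M_n+\eta_n.$$
Thus $M_n$ and $t_n$ converge locally uniformly to the same continuous function $M$.

Fix $x$ and omit it from the notation. We have
$$h_{n+1}(y)\ge M_n+\mu_n\|y-y_n\|^p\qquad\forall y\in E.\tag{8}$$
The closed sets $S_n=\{y:h_{n+1}(y)\le t_n\}$ decrease, and (8) gives $y_n\in S_n\subset B[y_n,\rho_n]$. Their intersection is therefore a single point $v$, and $\|v-y_n\|\le\rho_n$. This proves (P1). As a uniform limit of the $y_n$, the mapping $v$ is continuous.

Let $h=g+\Delta=\lim h_n$. Then $h\ge M$ everywhere, while $h(v)\le\lim t_n=M$. If $h(y)\le M+\eta_n$, then (8) gives $\mu_n\|y-y_n\|^p\le2\eta_n$, so $\|y-v\|\le3\rho_n$. This proves (P2).

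If $y_0$ is an $\varepsilon$-minimizer of $g$, then
$$\inf g+\mu_0\|v-y_0\|^p\le h_1(v)\le t_1\le g(y_0)+\eta_1<\inf g+\varepsilon+\alpha/2.$$
Since $\mu_0\lambda^p=\varepsilon+\alpha/2$, (P3) follows. Finally, $g(x,v(x))=M(x)-\Delta(x,v(x))$ is continuous, because the series converges locally uniformly.

**(b)⇒(c).** Apply $(BP_p)$ to $f+k$ with constant data. Take $\lambda=1$, take both tolerances equal to $\varepsilon/2$, and let $y_0$ be an $\varepsilon/2$-minimizer of $f_{x_0}+k$. By (P3) and continuity, $\|v(x)-y_0\|<1$ for $x$ near $x_0$. For these $x$, (P1) gives
$$0\le\Delta(x,y)\le\varepsilon(1+\|y-v(x)\|)^p.$$
By (P2), $u=v$ satisfies (7).

**(c)⇒(d).** Fix $x_0$.

*Claim. For $k\in\mathcal K_p$ and $\eta>0$ there is a continuous $u:X\to E$ such that $u(x)$ is an $\eta$-minimizer of $f_x+k$ for $x$ near $x_0$.*

Let $\kappa$ be the sum of the coefficients of $k$, so that $k(y)/\|y\|^p\to\kappa$ as $\|y\|\to\infty$. Apply (c) to $k/2$ with $\varepsilon=\kappa/4$, obtaining $u'$. On a neighborhood $O$ of $x_0$, the mapping $u'$ is bounded and
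$$(f_x+k)(y)-(f_x+k)(u'(x))\ge\tfrac12k(y)-\tfrac12k(u'(x))-\tfrac\kappa4(1+\|y-u'(x)\|)^p.$$
The right side is positive for large $\|y\|$, uniformly in $x\in O$. Hence there is $R$ with
$$\inf(f_x+k)=\inf_{B[0,R]}(f_x+k)\qquad\forall x\in O.$$

Now let $u_\varepsilon$ be given by (c) for $k$ and $\varepsilon$. Use (7) at $x_0$, with a fixed $y\in\operatorname{dom}f_{x_0}$, together with (1). It follows that $\|u_\varepsilon(x_0)\|<R'$ for some $R'$ and all sufficiently small $\varepsilon$. For such $\varepsilon$ and for $x$ near $x_0$, (7) shows that $u_\varepsilon(x)$ is an $\varepsilon(1+R+R')^p$-minimizer of $f_x+k$. The Claim follows.

Let $k,k'\in\mathcal K_p$, put $d=k'-k$, and fix an integer $N\ge1$. For $0\le j\le N$ put
$$k_j=k+\tfrac jNd\in\mathcal K_p,\qquad V_j(x)=\inf(f_x+k_j).$$
Let $u_j$ be given by the Claim for $k_j$ and $\eta=N^{-2}$. Testing each of two consecutive problems at the approximate minimizer of the other, we obtain, for $x$ near $x_0$,
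$$\frac{d(u_{j+1}(x))}N-\frac1{N^2}\le V_{j+1}(x)-V_j(x)\le\frac{d(u_j(x))}N+\frac1{N^2}.$$
Summation gives
$$\frac1N\sum_{j=1}^Nd(u_j(x))-\frac1N\ \le\ \inf(f_x+k')-\inf(f_x+k)\ \le\ \frac1N\sum_{j=0}^{N-1}d(u_j(x))+\frac1N.$$
Both bounds are continuous in $x$, and at $x_0$ they differ by
$$\frac{d(u_0(x_0))-d(u_N(x_0))+2}{N}.$$
The points $u_0(x_0)$ and $u_N(x_0)$ are $1$-minimizers of $f_{x_0}+k$ and $f_{x_0}+k'$, respectively. By (1) they lie in a bounded set independent of $N$, and $d$ is bounded on that set. So the middle expression has oscillation $O(1/N)$ at $x_0$ for every $N$, which proves (d).

**(d)⇒(a).** Put $c(x)=\inf(f_x+\|\cdot\|^p)$ and replace $f$ by $f-c$. Then $x\mapsto\inf(f_x+k)$ is continuous for every $k\in\mathcal K_p$.

To prove (U), let $f_{x_0}(y)<t$ and $r>0$. Write $e_\mu(x)=\inf(f_x+\mu\|\cdot-y\|^p)$. Choose $\beta<e_1(x_0)$, and then $\mu>1$ with $(\mu-1)r^p>t-\beta$. For $x$ near $x_0$ we have $e_1(x)>\beta$ and $e_\mu(x)<t$. Take $y'$ with $f_x(y')+\mu\|y'-y\|^p<t$. Then $f_x(y')<t$ and $(\mu-1)\|y'-y\|^p<t-\beta$, so $y'\in B(y,r)$.

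To prove (L), let $z_i,r_i,\delta,t$ be as in that condition, and define
$$\varphi(s)=\inf\{f_{x_0}(y):\ \|y-z_i\|^p\le s_i,\ i=1,\dots,m\},\qquad s\in\mathbb R^m.$$
This function is convex, non-increasing in each coordinate, locally bounded below, and not identically $+\infty$. On a neighborhood of $(r_i^p)_i$ it is bounded below by a number greater than $t$. Its lower semi-continuous hull is thus proper and exceeds $t$ at that point. Hence $\varphi$ has an affine minorant
$$\varphi(s)\ge t'-\sum\mu_i(s_i-r_i^p),\qquad t'>t.$$
Monotonicity of $\varphi$ forces $\mu_i\ge0$. Taking $s_i=\|y-z_i\|^p$, we get
$$f_{x_0}(y)+\sum\mu_i\|y-z_i\|^p\ge t'+\sum\mu_ir_i^p\qquad\forall y\in E.$$
Increasing the $\mu_i$ slightly, we obtain $k=\sum\mu_i\|\cdot-z_i\|^p\in\mathcal K_p$ with
$$\inf(f_{x_0}+k)>t+\sum\mu_ir_i^p.$$
This inequality persists for $x$ near $x_0$, and it implies $f_x>t$ on $\bigcap B[z_i,r_i]$. □

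**Remark 3.3.** Under Georgiev's hypotheses, (a) holds with $c=0$ and every $p\ge1$ is admissible. So Theorem 3.2 contains [8, Theorem 3.1]. Since (a) does not involve $p$, condition (b) holds for all admissible exponents as soon as it holds for one. The necessity statement concerns the whole collection of families $f+k$. We do not claim that $(BP_p)$ for $f$ alone implies (a).

We next determine when a linear perturbation suffices.

**Theorem 3.4.** *Let $f$ be a convex family and $p>1$. The following are equivalent.*

*(a) The mapping $x\mapsto G(x)$ is lower semi-continuous.*

*(b) $f-y^*$ has property $(BP_p)$ for every $y^*\in E^*$.*

*(c) For all continuous $y_0:X\to E$, $y_0^*:X\to E^*$ and $\varepsilon,\alpha,\lambda:X\to\mathbb R_+$, there are continuous $v:X\to E$ and $s:X\to E^*$ such that $v(x)$ minimizes $f_x-s(x)$ for every $x$, and*
$$\|v(x)-y_0(x)\|<\lambda(x),\qquad\|s(x)-y_0^*(x)\|<\frac{\varepsilon(x)+\alpha(x)}{\lambda(x)}$$
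*at every $x$ for which $y_0(x)$ is an $\varepsilon(x)$-minimizer of $f_x-y_0^*(x)$.*

*These conditions imply those of Theorem 3.2.*

*Proof.* **(a)⇒(c).** Apply Lemma 2.3 with
$$a=(y_0,y_0^*),\qquad\sigma=\sqrt{\varepsilon+\alpha}\,/\lambda,\qquad\delta=\tfrac12\big(\sqrt{\varepsilon+\alpha}-\sqrt\varepsilon\big),$$
and write $w=(v,s)$. Where $\Phi_x(a(x))\le\varepsilon(x)$, inequality (3) with $z'=a(x)$ gives $|w-a|_\sigma<\sqrt{\varepsilon+\alpha}$. This is the required pair of estimates.

**(c)⇒(a).** Use constant data with $(y_0,y_0^*)\in G(x_0)$, $\varepsilon=\alpha=\lambda^2$ and $\lambda$ small. It follows that the values at $x_0$ of continuous selections of $G$ are dense in $G(x_0)$. This implies (a).

**(c) implies Theorem 3.2(c).** Let $k$, $x_0$ and $\varepsilon$ be given. The Brøndsted–Rockafellar theorem and the sum rule provide $(\bar y,y^*)\in G(x_0)$ and $j\in\partial k(\bar y)$ with $\|y^*+j\|<\varepsilon$. By the density just noted, $G$ has a continuous selection $(u,s)$ such that
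$$\|s(x)+j\|<\varepsilon,\qquad k(u(x))-k(\bar y)-\langle j,u(x)-\bar y\rangle<\varepsilon$$
at $x=x_0$, and hence for $x$ near $x_0$. Adding the subgradient inequalities for $f_x$ at $u(x)$ and for $k$ at $\bar y$ gives
$$(f_x+k)(y)-(f_x+k)(u(x))\ge\langle s(x)+j,y-u(x)\rangle-\varepsilon\ge-\varepsilon(1+\|y-u(x)\|).$$
This implies (7).

**(a)⇒(b).** Condition (a) is unchanged when $f$ is replaced by $f-y^*$. So (b) follows from the preceding steps and Theorem 3.2.

**(b)⇒(a).** Let $(y_0,y^*)\in G(x_0)$. Apply $(BP_p)$ to $f-y^*$ with the constant data $y_0$, $\lambda$ and $\varepsilon=\alpha=\lambda^2$. For $x$ near $x_0$, all the centers $y_0,y_1(x),y_2(x),\dots$ lie in $B(v(x),\lambda)$. Hence $0\le\Delta(x,\cdot)\le2^{p+1}\lambda^2$ on $B[v(x),\lambda]$, and every subgradient of $\Delta(x,\cdot)$ at $v(x)$ has norm at most $2^{p+1}\lambda$. By (P2) and the sum rule, $\partial f_x(v(x))$ contains a functional within $2^{p+1}\lambda$ of $y^*$. Since $\|v(x)-y_0\|<\lambda$ and $\lambda$ is arbitrary, (a) follows. □

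The next proposition compares the two theorems. The role of smoothness and renorming in it parallels the comparison of Wijsman and slice convergence; see [4].

**Proposition 3.5.** *For a convex family $f$, the mapping $G$ is lower semi-continuous in each of the following cases:*

*(i) $f$ is the extension of a function on $X\times Y$ satisfying (G1), (G2);*

*(ii) Theorem 3.2(a) holds, and either $E$ is reflexive or its norm is Fréchet differentiable away from $0$;*

*(iii) Theorem 3.2(a) holds for every equivalent norm on $E$.*

*Proof.* In case (i), (U) follows from (G1) and (6) follows from (G2), so Lemma 2.4 applies.

Let $F$ be the set of Fréchet derivatives of the norm at those unit vectors where they exist. We prove the following.

*Claim. Suppose that Theorem 3.2(a) holds, $F\neq\emptyset$, $(\bar y,y^*)\in G(x_0)$ and $y^*\in\overline{\operatorname{span}}\,F$. Then $\operatorname{dist}((\bar y,y^*),G(x))\to0$ as $x\to x_0$.*

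We may assume that $f$ is ball-continuous, since subtracting $c$ does not change $G$. Let $\eta>0$. As $F=-F$, there are $\mu_i>0$ and unit vectors $u_i$, with derivatives $u_i^*\in F$, such that $\|y^*+2\sum\mu_iu_i^*\|<\eta$. The function $k=\sum\mu_i\|\cdot-\bar y+u_i\|^2$ has Fréchet derivative $2\sum\mu_iu_i^*$ at $\bar y$. So there is $\rho\in(0,\eta)$ with
$$k(y)\le k(\bar y)-\langle y^*,y-\bar y\rangle+\eta\rho\qquad\forall y\in B[\bar y,\rho].\tag{9}$$
Put $\tilde k=k+(\eta/\rho)\|\cdot-\bar y\|^2$. The subgradient inequalities at $\bar y$ give
$$\inf(f_{x_0}+\tilde k)\ge f_{x_0}(\bar y)+k(\bar y)+\inf_{\tau\ge0}\big(\eta\tau^2/\rho-\eta\tau\big)=f_{x_0}(\bar y)+k(\bar y)-\eta\rho/4.$$
By Lemma 2.2, $f_x+\tilde k\ge f_{x_0}(\bar y)+k(\bar y)-\eta\rho$ for $x$ near $x_0$. Together with (9) this gives (6), and Lemma 2.4 proves the Claim.

In case (ii), $\operatorname{span}F$ is dense in $E^*$. For a Fréchet differentiable norm this is the Bishop–Phelps theorem. In a reflexive space the points of Fréchet differentiability of the norm are dense [12]. Hence $F$ separates the points of $E=E^{**}$, and density follows from the Hahn–Banach theorem.

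In case (iii), let $y^*\ne0$. The equivalent norm $\max\{\|y\|,\,2|\langle y^*,y\rangle|/\|y^*\|\}$ coincides with $2y^*/\|y^*\|$ on a non-empty open set. So $y^*\in\operatorname{span}F$ for this norm, and the Claim applies. For $y^*=0$, use any norm of this form. □

**Example 3.6.** Let $X=\mathbb N\cup\{\infty\}$, $E=\ell_2$ and $f_n(y)=\sum_{i\le n}y_i^2$ for $n\le\infty$. The gradients converge pointwise in norm, so $G$ is lower semi-continuous and both theorems apply. However, (G2) fails, because $f_\infty(e_{n+1})-f_n(e_{n+1})=1$.

**Example 3.7.** Let $X=[0,1]$, let $E=C[0,1]$ with the supremum norm, and put $f_x(y)=e^{y(x)}$. Condition (U) is clear. A non-empty intersection $\bigcap B[z_i,r_i]$ has the least element $a=\max_i(z_i-r_i)\in E$. The infimum of $f_x$ over it is $e^{a(x)}$, which is continuous in $x$. Thus (L) holds, and Theorem 3.2 applies for every $p\ge1$.

On the other hand, $\partial f_x(y)=\{e^{y(x)}\delta_x\}$, where $\delta_x$ is the Dirac measure. Hence $G$ has no norm-continuous selection, and the conditions of Theorem 3.4 fail. By Proposition 3.5(i), so do Georgiev's hypotheses.

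**Example 3.8.** For every $m\ge1$ there is a convex family which satisfies (U), and satisfies (L) for systems of $m$ balls, but fails the conditions of Theorem 3.2.

Let $E=\mathbb R^{m+1}\times\ell_1$, with unit ball the convex hull of $[-1,1]^{m+1}\times\{0\}$ and $\{(t,y):\|t\|_1\le1,\ \|y\|_1\le1\}$. The dual norm on $\mathbb R^{m+1}\times\ell_\infty$ is
$$\|(a,b)\|=\max\{\|a\|_1,\ \|a\|_\infty+\|b\|_\infty\}.$$
On $X=\mathbb N\cup\{\infty\}$ consider the linear functionals $f_n=(\mathbf 1,e_n)$ and $f_\infty=(\mathbf 1,0)$. They converge pointwise, so (U) holds.

Let $k=\sum_{i=1}^m\mu_i\|\cdot-z_i\|^2$. By Fenchel duality, for $\ell\in E^*$,
$$\inf(\ell+k)=\max\Big\{\sum_{i=1}^m\Big(\langle\ell_i,z_i\rangle-\frac{\|\ell_i\|^2}{4\mu_i}\Big):\ \sum_{i=1}^m\ell_i=\ell\Big\}.$$
Take an optimal decomposition $\ell_i=(a_i,b_i)$ of $f_\infty$. For each $i$, mark one coordinate at which $|a_i|$ is largest. Some coordinate $j$ remains unmarked, and then $\|a_i\|_\infty+|a_i(j)|\le\|a_i\|_1$ for all $i$.

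Define $\ell_i^n$ by replacing the $n$-th coordinate of $b_i$ with $a_i(j)$. Then $\sum_i\ell_i^n=f_n$, $\|\ell_i^n\|\le\|\ell_i\|$, and $\ell_i^n\to\ell_i$ weak\*. Therefore $\liminf_n\inf(f_n+k)\ge\inf(f_\infty+k)$. This is all that the proof of (d)⇒(a) in Theorem 3.2 needs to establish (L) for $m$ balls.

If $\|(a,b)\|\le1$ and $a(j)\to1$, then $(a,b)\to(e_j,0)$ in norm. By Šmulian's criterion, the norm of $E$ is Fréchet differentiable at the unit vector $(e_j,0)$, with derivative $(e_j,0)$. Hence $f_\infty\in\operatorname{span}F$. If Theorem 3.2(a) held, the Claim in Proposition 3.5 would give $\|f_n-f_\infty\|\to0$. But $\|f_n-f_\infty\|=1$.

## 4. Applications

In [8, Theorem 4.1], a Nash equilibrium is obtained after a convex perturbation of each player's loss. We show that a linear perturbation for the player with a non-compact strategy set is enough.

**Theorem 4.1.** *Let $Y_1\subset E$ be closed and convex, let $Y_2,\dots,Y_n$ be non-empty compact convex subsets of Banach spaces, and put $X=Y_2\times\dots\times Y_n$. Assume the following.*

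- *The first player's loss $f_1:X\times E\to\mathbb R\cup\{+\infty\}$ is a convex family with lower semi-continuous $G$. Each $f_1(x,\cdot)$ is bounded below and has its domain in $Y_1$.*
- *For $i\ge2$, the loss $f_i:Y_1\times X\to\mathbb R$ is lower semi-continuous, quasi-convex in the $i$-th variable, and jointly upper semi-continuous in the other variables.*

*Then for every $\varepsilon>0$ there is $y^*\in E^*$ with $\|y^*\|<\varepsilon$ such that the game with losses $f_1-y^*,f_2,\dots,f_n$ has a Nash equilibrium.*

*Proof.* By the Brøndsted–Rockafellar theorem, each $G(x)$ contains a pair whose second component has norm less than $\varepsilon/4$. By lower semi-continuity and compactness, there is $R>0$ such that these pairs can be chosen with first components in $B(0,R)$. Apply Lemma 2.3 with $a=0$, $\sigma^2=\varepsilon/(4R)$ and $\delta=\varepsilon/(4\sigma)$. We obtain a continuous selection $(v,s)$ of $G$ with $\|s(x)\|<\varepsilon$ for all $x$.

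For $x\in X$, let $T(x)\subset X$ be the product of the sets of best replies of players $2,\dots,n$ to $(v(x),x)$. The assumptions imply that $T$ has non-empty compact convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [9], there is $\bar x\in T(\bar x)$. Then $(v(\bar x),\bar x)$ is an equilibrium for $y^*=s(\bar x)$. □

The last result treats moving constraints. It gives the subgradient selections of [8, Corollary 4.4] in an arbitrary Banach space. We write $N_C(y)$ for the normal cone to $C$ at $y$.

**Theorem 4.2.** *Let $W\subset E$ be open and convex. Let $f:X\times W\to\mathbb R$ be continuous, convex in the second variable, and satisfy (G2) on bounded subsets of $W$. Let $C(x)\subset W$ be non-empty convex sets, closed in $E$, such that $C$ is lower semi-continuous and Hausdorff upper semi-continuous. Put $g_x=f_x$ on $C(x)$ and $g_x=+\infty$ elsewhere. Then:*

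*(A) The family $g$ satisfies the conditions of Theorems 3.2 and 3.4.*

*(B) For every continuous selection $u$ of $C$ and every continuous $\delta:X\to\mathbb R_+$, there are a continuous selection $v$ of $C$ and a norm-continuous $s:X\to E^*$ such that*
$$\|v(x)-u(x)\|<\delta(x),\qquad s(x)\in\partial f_x(v(x))+N_{C(x)}(v(x))\qquad\forall x\in X.$$

*Proof.* (A) Continuity of $f$ and lower semi-continuity of $C$ give (U) for $g$. Let $y^*\in\partial g_{x_0}(\bar y)$ and $\eta>0$. Choose $\rho\in(0,\eta)$ and $L>0$ such that $B[\bar y,2\rho]\subset W$ and $f_{x_0}-y^*$ is $L$-Lipschitz on this ball.

For $x$ near $x_0$, we have $f_x>f_{x_0}-\eta\rho$ on $B[\bar y,\rho]$. Also, every $y\in C(x)\cap B[\bar y,\rho]$ is within $\min\{\rho,\eta\rho/L\}$ of some $y'\in C(x_0)$. For such $y$,
$$(f_x-y^*)(y)\ge(f_{x_0}-y^*)(y')-2\eta\rho\ge(f_{x_0}-y^*)(\bar y)-2\eta\rho.$$
Thus (6) holds for $g$. By Lemma 2.4, the subdifferential graph $G$ of $g$ is lower semi-continuous, and Theorem 3.4 applies.

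(B) We have $\partial g_{x_0}(u(x_0))\ne\emptyset$ for every $x_0$. So there is a number $\sigma>0$ such that, for $x$ near $x_0$, the set $G(x)$ contains a pair $(y,y^*)$ with
$$\|y-u(x)\|<\delta(x)/4,\qquad\|y^*\|<\sigma^2\delta(x)/4.$$
This property persists when $\sigma$ increases. A partition of unity therefore yields a continuous $\sigma:X\to\mathbb R_+$ for which it holds at every $x$.

Apply Lemma 2.3 with $a=(u,0)$, this $\sigma$, and $\sigma\delta/4$ in place of $\delta$. By (3), the resulting selection $(v,s)$ satisfies $\sigma\|v-u\|<\sigma\delta$. Finally, $\partial g_x=\partial f_x+N_{C(x)}$ on $C(x)$, because $f_x$ is continuous on $W$. □
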